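# THE COST OF A GLOBAL CELIS-DENNIS-TAPIA STEP WITH BANDED MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of solving the CDT subproblem globally when its matrices have order $n$ and bandwidth $b$, the data have $L$ bits, and the accuracy is $2^{-L}$. A randomized algorithm is given that takes time $n^2(bL\log n)^{O(1)}$, for any inertia of the objective and with no nondegeneracy assumption. We then show that no algorithm takes time $n^{2-\delta}(bL\log n)^{O(1)}$ with $\delta>0$, unless satisfiability of Boolean formulas can be decided exponentially faster than by exhaustive search. A banded factorization takes time linear in $n$. Under this hypothesis, therefore, no method that does the work of only a few factorizations can always return a global CDT step. The lower bound lets $b$ and $L$ grow with $n$.

*Mathematics subject classification:* 65K10, 90C20, 90C26, 68Q17.
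*Key words:* CDT subproblem, Global solution, Banded matrix, Complexity.

## 1. Introduction

The subproblem of Celis, Dennis & Tapia [6] is

$$\min_{d\in R^n}\ \Phi(d)=\tfrac12 d^TBd+g^Td \tag{1.1}$$

$$\text{s.t.}\quad \|d\|\le\Delta,\qquad \|A^Td+c\|\le\xi. \tag{1.2}$$

Here $B$ is symmetric and may be indefinite, $A\in R^{n\times m}$, and the norm is Euclidean. We write $\Phi^*$ for the optimal value and $H(\lambda,\mu)=B+\lambda I+\mu AA^T$ for the Hessian of the Lagrangian.

Without the second constraint, the method of Moré & Sorensen [14] finds a global solution, usually after a few Cholesky factorizations. Li & Yuan [13] sought a method of the same kind for (1.1)–(1.2). Their first stage maximizes the dual function where $H\succeq0$. If this does not give a solution, their second stage continues where $H$ has one negative eigenvalue. No test in [13] needs more than 16 factorizations, but the second stage aims only at a local solution. This leaves a basic question: can a better second stage guarantee a global solution at the cost of a few factorizations?

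Global solutions can be found in polynomial time; see Bienstock [4] and Consolini & Locatelli [7]. Sakaue, Nakatsukasa, Takeda & Iwata [17] gave an $O(n^6)$ eigenvalue method. These bounds do not exploit sparsity. For box-constrained problems, the role of sparsity was recently studied by Del Pia & Khajavirad [9], but there the number of constraints grows with $n$.

We examine the question for banded matrices, where one factorization costs only $O(nb^2)$ operations. Call a feasible instance **$(b,L)$-banded** if

- its data are integers of absolute value less than $2^L$, and $m\le n$;
- $B_{ij}=0$ for $|i-j|>b$;
- the nonzero entries of each column of $A$ lie in $b+1$ consecutive rows.

Then $H(\lambda,\mu)$ has bandwidth at most $b$. With $\varepsilon=2^{-L}$, a **global step** is a rational vector $d$ with

$$\|d\|^2\le\Delta^2+\varepsilon,\qquad \|A^Td+c\|^2\le\xi^2+\varepsilon,\qquad \Phi(d)\le\Phi^*+\varepsilon. \tag{1.3}$$

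Time is measured on a random access machine with words of logarithmic length, so the cost of high precision is counted. We prove two results.

**a)** A global step can be computed, with probability at least $4/5$, in time $n^2(bL\log n)^{O(1)}$ (Theorem 5.4).

**b)** An algorithm with time $n^{2-\delta}(bL\log n)^{O(1)}$, $0<\delta\le1$, would decide satisfiability of formulas with $v$ variables and size $S$ in time $2^{(1-\delta/3)v}S^{O(1)}$ (Theorem 6.1 and Corollary 6.6).

If no such satisfiability algorithm exists, the exponent of $n$ is exactly 2. Up to factors polynomial in $b$, $L$ and $\log n$, a global step then costs as much as $n$ banded factorizations, and the answer to the question is negative. We know of no earlier bound of either kind for the banded problem.

Several ingredients are borrowed. The algorithm combines multilevel substructuring [3] with greedy reduced bases [10]. Its analysis uses omitted values of holomorphic functions, as in Binyamini & Novikov [5], and a perturbation argument like that of [16]. Encoding truth assignments by points of a circle goes back to Plaisted [15], and evaluating formulas by electrical networks is standard [11]. The main new device is Lemma 6.4. It lets about $2^{v/2}$ variables examine $2^v$ assignments, using the same ball constraint at every level of a recursion.

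Section 2 collects known results. Section 3 studies the vectors from which a solution is built. The algorithm is stated in Section 4 and analyzed in Section 5. Section 6 constructs the hard examples, and Section 7 discusses the limits of the results.

## 2. Some Basic Results

**Theorem 2.1** (Yuan [19]; see also [13, Section 2]). *If some point satisfies both inequalities in (1.2) strictly, then there are a global solution $d^*$ and complementary multipliers $\lambda^*,\mu^*\ge0$ such that $H(\lambda^*,\mu^*)d^*=-(g+\mu^*Ac)$ and $H(\lambda^*,\mu^*)$ has at most one negative eigenvalue.*

**Theorem 2.2** (Bienstock [4]). *Consider minimizing a rational quadratic subject to two rational quadratic inequalities, one of them strictly convex. In time polynomial in the input length and $\log(1/\varepsilon)$, one can either prove infeasibility or find a point that violates the constraints by at most $\varepsilon$ and whose value exceeds that of no feasible point by more than $\varepsilon$.*

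**Theorem 2.3** (Schottky; see [8, Chapter XII]). *There is an absolute constant $C_0$ with the following property. Let $f$ be holomorphic on a disc, omit the values $\pm2M$, and satisfy $|f|\le M$ at the center. Then $|f|\le C_0M$ on the concentric disc of half the radius.*

We also use the following fact [2]. Given integer polynomials in two variables, one can list all their realizable sign patterns, with a sample point for each, in time polynomial in their number, degrees and bit lengths. The sample points can be approximated to any number of bits in polynomial time.

A *formula* is a binary tree with AND and OR gates and with literals at the leaves. Its size is its number of nodes. The next hypothesis, of the type introduced in [1], is used only in Corollary 6.6.

**Hypothesis 2.4.** *For no $\delta>0$ does a bounded-error randomized algorithm decide satisfiability of formulas with $v$ variables and size $S$ in time $2^{(1-\delta)v}S^{O(1)}$.*

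Recent preprints refute the exponential time hypothesis for CNF formulas of bounded width; see [12] for an account. Hypothesis 2.4 concerns arbitrary formulas, and as far as we know it is not affected.

## 3. Resolvent Vectors

In Sections 3–5 we increase $L$ and $b$ so that $L\ge\log_2n$, $L$ exceeds a large absolute constant, and $b\ge4$. We assume $n\ge2b$, since otherwise Theorem 2.2 suffices. The symbol poly denotes a quantity bounded by $(bL)^{O(1)}$.

Consider an auxiliary problem in which $\Delta^2$ and $\xi^2$ are increased by $\varepsilon/2$, and $g$ is replaced by $\tilde g=g+2^{-4L}\phi$ with $\phi\in[-1,1]^n$. Its objective $\tilde\Phi$ differs from $\Phi$ by at most $\varepsilon/8$ when $\|d\|\le2^{L+1}$. Let $(d^*,\lambda^*,\mu^*)$ be given by Theorem 2.1 for this problem.

Take the inner product of the stationarity equation with $d^*-\bar d$, where $\bar d$ satisfies (1.2). Convexity of the constraints gives
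$$(\lambda^*+\mu^*)\,\varepsilon/4\le\|\nabla\tilde\Phi(d^*)\|\,\|d^*-\bar d\|.$$
Hence there is $N=2^{c_0L}$, with $c_0$ an absolute integer constant, that exceeds $2^{4L}$, $\lambda^*$, $\mu^*$, $\|d^*\|$, $\|B\|$, $\|AA^T\|$, $\|\tilde g\|$ and $\|Ac\|$ for every $\phi$. Define
$$K(t)=N^{-3}(B+tN\,AA^T),\qquad t^*=\mu^*/N,\qquad E^*=-\lambda^*/N^3 .$$
Then $\|K(t)\|\le1$ on $[0,1]$, $\|K'\|\le1$, and
$$(K(t^*)-E^*I)\,d^*=-N^{-3}(\tilde g+t^*N Ac). \tag{3.1}$$

We draw $\phi$ uniformly from the cube and round it to multiples of $N^{-18}$. Independently, we draw $G\in\{\pm1\}^{n\times q}$ uniformly, with $q=L^7$. Note that $\|G\|\le N$.

Bisect $\{1,\dots,n\}$ repeatedly, $h^*=\lfloor\log_2(n/b)\rfloor$ times, into consecutive *blocks* of nearly equal size. The smallest blocks have height 0 and between $b$ and $2b$ indices. The whole set, called the root, has height $h^*\le L$. A subscript $T$ denotes restriction to a block $T$. The eigenvalues of $K_T(t)$ are $e^T_1(t)\le e^T_2(t)\le\cdots$, and we omit $T$ when it is clear.

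Let $P_T$ be the matrix whose columns are the unit vectors of the first $b$ and last $b$ indices of $T$, together with $\tilde g_T$, $(Ac)_T$ and the columns of $G_T$. Each column has norm at most $N$. Put
$$\eta_h=N^{-30-3(h^*-h)},\qquad \tau_h=N^{-30}\eta_0^{\,4(h^*-h)} .$$
Thus $\log(1/\eta_0)=O(L^2)$ and $\log(1/\tau_0)=O(L^3)$.

A *dyadic interval* is a closed dyadic subinterval of $[0,1]$ of length at least $2^{-L^6}$. The endpoints of these intervals are the *grid points*. For a dyadic interval $J$ define
$$\mathcal Z_h(e)=\{E+i\eta:\ \eta\in\{\eta_h,\dots,\eta_{h^*}\},\ -1\le E\le e+(h^*-h)\eta\},$$
$$\mathcal X_h(T,J)=\{(K_T(t)-zI)^{-1}p:\ t\in J,\ z\in\mathcal Z_h(e_4^T(t)),\ p\text{ a column of }P_T\}.$$
The distance from a complex vector to a real matrix $V$ means the distance to the complex span of its columns.

**Lemma 3.1.** *With probability at least $4/5$ the following both hold.*

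i) *For the root, $e_4(t^*)\ge E^*+N^{-18}$.*

ii) *Let $T$ be any block, let $t$ be $t^*$ or a grid point, and let $U$ be a fixed matrix of orthonormal eigenvectors for $e_1^T(t),\dots,e_4^T(t)$. Then the four singular values of $U^TG_T$ are at least 1.*

*Proof.* Put $\rho=N^{-18}$. By Theorem 2.1, $e_2(t^*)\ge E^*$. If i) fails, then $e_2,e_3,e_4$ lie in $[E^*,E^*+\rho]$ at $t^*$.

Choose a point $(t,E)$ of the mesh of width $\rho$ in $[0,1]\times[-1,0]$ that is within $\rho$ of $(t^*,E^*)$ in each coordinate. Let $U$ consist of orthonormal eigenvectors for $e_2(t),e_3(t),e_4(t)$. These eigenvalues are within $3\rho$ of $E$, so (3.1) gives
$$\|U^T(\tilde g+tNAc)\|\le6\rho N^4 .$$
Thus, for the unrounded $\phi$, the vector $U^T\phi$ lies in a ball of radius $7\rho N^5$ that depends only on the mesh point.

By the Cauchy–Binet formula, $U$ has a $3\times3$ minor of modulus at least $n^{-3/2}$. Conditioning on the other coordinates of $\phi$ bounds the probability by $n^{3/2}(7\rho N^5)^3$. The sum over at most $4\rho^{-2}$ mesh points is below $1/10$.

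For ii), note that $t^*$ is independent of $G$. The columns of $U^TG_T$ are independent, isotropic and subgaussian. For each $(T,t)$ the failure probability is therefore $e^{-\Omega(q)}$ [18, Theorem 5.39]. There are $2^{O(L^6)}$ pairs $(T,t)$. ∎

From now on we assume that i) and ii) hold.

**Lemma 3.2.** *Let $T$ be the root and $t^*\in J$. If $\mathcal X_{h^*}(T,J)$ lies within $\tau_{h^*}$ of $V$, then $d^*$ lies within $3N^{-10}$ of $V$.*

*Proof.* Let $\eta=N^{-30}$ and $Q=K(t^*)-(E^*+i\eta)I$. By (3.1), $Qd^*=P_Tu_0-i\eta d^*$ with $\|u_0\|_1\le1$. By ii), there is $u_1$ with $U^TGu_1=U^Td^*$ and $\|u_1\|\le N$. Hence
$$d^*=Q^{-1}(P_Tu_0-i\eta Gu_1)-i\eta\,Q^{-1}(d^*-Gu_1).$$
Since $E^*+i\eta\in\mathcal Z_{h^*}(e_4(t^*))$, the first term is within $2\tau_{h^*}$ of $V$. The vector $d^*-Gu_1$ is orthogonal to $U$. By i), the second term has norm at most $\eta N^{18}\cdot2N^2=2N^{-10}$. ∎

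The next lemma is the source of the exponent 2.

**Lemma 3.3.** *There is $r=\mathrm{poly}$ with the following property. For a block $T$ of height $h\ge1$, call $J$ regular if $\mathcal X_{h-1}(T,J)$ lies within $\eta_0\tau_h$ of a complex subspace of dimension at most $r$. Then all dyadic intervals of length $2^{-L^6}$ are regular, and at most $|T|^2\,\mathrm{poly}$ dyadic intervals are not.*

*Proof.* We first remove the variable $z$. Let $z=E+i\eta\in\mathcal Z_{h-1}(e_4(t))$, and let $\sigma$ be its distance to the spectrum of $K_T(t)$. Then $|z-e_l(t)|\le(L+1)\sigma$ for some $l\le4$. Indeed, if $E\le e_4$, a nearest eigenvalue is among the first four. Otherwise $|z-e_4|\le(L+1)\eta$.

Fix a set $\mathcal N$ of poly points with imaginary parts at least $\eta_0$, such that every $\zeta'$ with $\operatorname{Im}\zeta'\ge\eta_0$ and $|\zeta'|\le3$ is within $|\zeta'|/(3L+3)$ of $\mathcal N$. For a suitable $\zeta\in\mathcal N$, the point $z_0=e_l(t)+\zeta$ satisfies $|z-z_0|\le\sigma/3\le1$. The Neumann series
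$$(K_T-zI)^{-1}p=\sum_{j\ge1}(z-z_0)^{j-1}(K_T-z_0I)^{-j}p$$
has ratio at most $1/2$. Its tail after $j^*=O(L^3)$ terms is at most $\eta_0\tau_h/2$.

It therefore suffices to approximate on $J$ each of the poly functions
$$Y(t)=\big(K_T(t)-(e_l(t)+\zeta)I\big)^{-j}p,\qquad l\le4,\ \ \zeta\in\mathcal N,\ \ j\le j^*,$$
to within $\eta_0\tau_h/(2j^*)$ by a vector polynomial of degree $O(L^5)$. The coefficients of these polynomials span the required subspace.

For real $t$ we have $\|Y\|\le M:=N\eta_0^{-j^*}=2^{O(L^5)}$, and $Y$ has Lipschitz constant $2^{O(L^5)}$. So constants suffice on the shortest intervals.

Now fix $Y$, and let $\chi(t,e)=\det(eI-K_T(t))$. Let $\Sigma\subset\mathbb C$ consist of the zeros of two polynomials in $t$:

- the discriminant in $e$ of the squarefree part of $\chi$;
- the resultant in $e$ of $\chi(t,e)$ and $\chi(t,e+\zeta)$.

The resultant has no real zero, because $\zeta$ is not real. Thus $|\Sigma|\le2|T|^2$.

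Let $\mathcal D_J$ be the disc of radius $2|J|$ about the midpoint of $J$. A complex number lies in $O(L^6)$ such discs. Hence only $|T|^2\,\mathrm{poly}$ of the discs meet $\Sigma$. On each remaining disc, $e_l$ and $Y$ extend holomorphically. If also $\|Y\|\le2C_0|T|^{1/2}M$ on the concentric disc of radius $|J|$, then a Taylor polynomial of degree $O(L^5)$ suffices.

It remains to count the intervals for which this last bound fails, say at a point $t_J$. Let $w$ have independent random entries $\pm|T|^{-1/2}$. By the Paley–Zygmund inequality, $|w^TY(t_J)|>C_0M$ with probability at least $3/16$. Fix a $w$ for which this happens for at least $3/16$ of these intervals. By Theorem 2.3, $w^TY$ takes one of the values $\pm2M$ in each corresponding disc $\mathcal D_J$.

A point where it does so is a zero of the resultant in $e$ of $\chi(t,e)$ and
$$\chi(t,e+\zeta)^j\,\big[w^T(K_T(t)-(e+\zeta)I)^{-j}p\mp2M\big].$$
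The latter is a polynomial of total degree at most $j|T|$. It does not vanish for real $t$ and $e$, because the first term in the bracket then has modulus at most $M$. So each of the two resultants is nonzero, of degree at most $j|T|^2$. This leaves $|T|^2\,\mathrm{poly}$ intervals. Summing over the functions $Y$ completes the proof. ∎

## 4. Algorithm

For each block $T$, the algorithm partitions $[0,1]$ into dyadic intervals and attaches a thin basis $V$ to each interval. A basis is never formed explicitly. We store its coordinates in the bases of the two halves of $T$, together with
$$V^TV,\qquad V^TB_TV,\qquad V^T(AA^T)_TV,\qquad V^TP_T. \tag{4.1}$$
Put $R=1+\lceil2r\log_2(16/(\eta_0^2\tau_0))\rceil$.

**Algorithm 4.1.**

**Step 0.** Draw $\phi$ and $G$. Give each block of height 0 the interval $[0,1]$ and the basis $V=I$.

**Step 1.** Treat the other blocks in order of increasing height $h$. For $T$ with halves $T_1,T_2$, list the intervals of the common refinement of their partitions. Apply Steps 2–4 until the list is empty.

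**Step 2.** Remove an interval $J$ from the list. Let $W=\operatorname{diag}(V_1,V_2)$, where $V_1,V_2$ are the bases of the halves for the intervals containing $J$. Let $\hat e(t)$ be the fourth smallest Ritz value of $K_T(t)$ on the range of $W$. Let $\hat{\mathcal X}$ consist of the real and imaginary parts of the vectors
$$\hat x=W\,[W^T(K_T(t)-zI)W]^{-1}W^Tp, \tag{4.2}$$
for $t\in J$, $z\in\mathcal Z_h(\hat e(t))$ and columns $p$ of $P_T$. Start with $V$ empty.

**Step 3.** While $V$ has fewer than $R$ columns and some vector of $\hat{\mathcal X}$ is farther than $\tau_h/4$ from $V$, append an approximation of that vector to $V$. The approximation lies in the range of $W$ and has error at most $\eta_0\tau_h$.

**Step 4.** If $V$ has $R$ columns, discard it and put the two halves of $J$ on the list. Otherwise accept $(J,V)$.

**Step 5.** For each basis $V$ of the root, apply Theorem 2.2 with tolerance $\varepsilon/8$ to
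$$\min_y\ \tilde\Phi(Vy)\quad\text{s.t.}\quad\|Vy\|^2\le\Delta^2+\tfrac34\varepsilon,\quad\|A^TVy+c\|^2\le\xi^2+\tfrac34\varepsilon .$$
Return the point $d=Vy$ of least objective value.

If the events of Lemma 3.1 fail, the run is stopped when a step is undefined or the time bound below is reached.

## 5. Complexity Properties

**Lemma 5.1.** *If $(J,V)$ is accepted for a block $T$ of height $h$, then $\mathcal X_h(T,J)$ lies within $\tau_h$ of $V$. Moreover, in Step 2 the set $\hat{\mathcal X}$ lies within $\eta_0\tau_h$ of the real and imaginary parts of $\mathcal X_{h-1}(T,J)$.*

*Proof.* We use induction on $h$. The case $h=0$ is trivial.

Let $t\in J$, $z\in\mathcal Z_{h-1}(e_4^T(t))$ and $x=(K_T(t)-zI)^{-1}p$. Then $\|x\|\le N/\eta_0$. The halves of $T$ are coupled only through their end coordinates, so
$$x_{T_j}=(K_{T_j}(t)-zI)^{-1}P_{T_j}u_j,\qquad\|u_j\|_1\le1+\sqrt b\,\|x\|,\qquad j=1,2.$$
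Interlacing gives $e_4^T\le e_4^{T_j}$. By induction, $x$ is within $2(1+\sqrt b\,N/\eta_0)\tau_{h-1}$ of $W$.

Let $\hat x$ be given by (4.2). For every $y$ in the complex range of $W$, Galerkin orthogonality gives
$$\eta_0\|x-\hat x\|^2\le|(x-y)^*(K_T-zI)(x-\hat x)|\le3\|x-y\|\,\|x-\hat x\|.$$
Therefore
$$\|x-\hat x\|\le\eta_0^{-3}\tau_{h-1}=\eta_0\tau_h. \tag{5.1}$$

We claim next that
$$e_4(t)\le\hat e(t)\le e_4(t)+\eta_h\qquad(t\in J). \tag{5.2}$$
The first inequality is interlacing. For the second, let $t\in J$ be a grid point, let $U=(v_1,\dots,v_4)$ be as in Lemma 3.1, and put $\eta=\eta_{h-1}$. For $l\le4$ choose $u_l$ with $\|u_l\|\le1$ and $UU^TG_Tu_l=v_l$. Then
$$y_l:=-i\eta\,(K_T-(e_l+i\eta)I)^{-1}G_Tu_l=v_l+w_l,$$
where $w_l\perp U$, $\|w_l\|\le N$ and $\|(K_T-e_lI)w_l\|\le\eta N$. Hence
$$0\le w_l^*(K_T-e_4I)w_l\le\eta N^2 .$$
Any combination $y$ of the $y_l$ with a unit coefficient vector thus satisfies
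$$1\le\|y\|\le1+2N,\qquad y^*(K_T-e_4I)y\le4\eta N^2 .$$
By (5.1), each $y_l$ is within $\eta$ of $W$. So the complex range of $W$ contains a four-dimensional subspace on which the Rayleigh quotient is at most $e_4+20\eta N^2$. Both $e_4$ and $\hat e$ are 1-Lipschitz, and $\eta_h=N^3\eta$. This proves (5.2) on all of $J$.

By (5.2),
$$\mathcal Z_h(e_4)\subset\mathcal Z_h(\hat e)\subset\mathcal Z_{h-1}(e_4).$$
The first inclusion, (5.1) and the stopping test of Step 3 give the first assertion. The second inclusion and (5.1) give the second. ∎

**Lemma 5.2.** *A regular interval is never bisected.*

*Proof.* Suppose that $J$ is regular and $V$ reaches $R$ columns. The columns are independent, so $R\le n$. Each is at distance at least $\tau_h/8$ from the span of its predecessors. The product of the singular values of $V$ is therefore at least $(\tau_h/8)^R$.

All singular values are at most $\eta_0^{-2}$. By Lemma 5.1 and regularity, every column is within $3\eta_0\tau_h$ of one real subspace of dimension at most $2r$. So all but $2r$ singular values are at most $3\sqrt n\,\eta_0\tau_h\le\tau_h/16$. It follows that
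$$2^R\le\big(16/(\eta_0^2\tau_h)\big)^{2r},$$
contrary to the choice of $R$. ∎

**Lemma 5.3.** *One pass through Steps 2–4 takes time* poly.

*Proof.* The matrix $W$ has poly columns. Its matrices (4.1) are obtained from those of $V_1$ and $V_2$, because $V_j^TP_{T_j}$ contains all rows of $V_j$ that enter the coupling.

Fix $\eta$ and $p$. The coordinates of (4.2) are rational functions of $(t,E)$ of degree poly. So are the squared distances from its real and imaginary parts to $V$. The condition $E-(h^*-h)\eta\le\hat e(t)$ says that
$$W^T\big(K_T(t)-(E-(h^*-h)\eta)I\big)W$$
has at most three negative eigenvalues. By Descartes' rule, this is determined by the signs of the coefficients of its characteristic polynomial. Each search in Step 3 is therefore a sign problem in two variables, of the kind recalled in Section 2.

The first estimates in the proof of Lemma 5.2 put the singular values of every basis between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. The coordinates of a new column can thus be rounded to dyadic numbers of length poly, with a bound independent of the height. We then compute (4.1) exactly. Bit lengths increase only additively from one height to the next, and remain poly. ∎

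**Theorem 5.4.** *For every $(b,L)$-banded instance, Algorithm 4.1 takes time $n^2(bL\log n)^{O(1)}$ and returns a global step with probability at least $4/5$.*

*Proof.* By Lemmas 3.3 and 5.2, at most $|T|^2\,\mathrm{poly}$ bisections are made for a block $T$. The number of intervals of $T$ is at most this number plus the numbers of intervals of its halves. Summing over the blocks gives $n^2\,\mathrm{poly}$ passes in all. Each pass, and each small problem in Step 5, takes time poly. The selected vector $Vy$ is expanded down the tree in time $n\,\mathrm{poly}$.

Consider an interval of the root that contains $t^*$. By Lemmas 5.1 and 3.2, the range of its basis contains a point within $3N^{-10}$ of $d^*$. Moving from $d^*$ to this point changes $\tilde\Phi$ and the squared constraints by less than $\varepsilon/8$. The point is therefore feasible in Step 5, and
$$\Phi(d)\le\tilde\Phi(d)+\tfrac18\varepsilon\le\tilde\Phi(d^*)+\tfrac38\varepsilon\le\Phi^*+\tfrac12\varepsilon .$$
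The first two inequalities of (1.3) hold by construction. ∎

## 6. The Hard Examples

The notation of Sections 3–5 is not used in this section.

**Theorem 6.1.** *Let a formula have $v\ge2$ variables and size $S\ge v$, and put $\Gamma=S\,2^{\sqrt{v\log_2S}}$. In time $2^{v/2}\Gamma^{O(1)}$ one can construct a number $\Phi_0$ and a $(b,L)$-banded instance with*
$$n\le2^{v/2}\,\Gamma^{O(1)},\qquad b,L\le\Gamma^{O(1)},$$
*with the following property. Every global step $d$ satisfies $\Phi(d)\le\Phi_0-\frac14$ if the formula is satisfiable, and $\Phi(d)\ge\Phi_0+\frac14$ otherwise. The feasible region is the intersection of two nondegenerate ellipsoids that depend only on $n$.*

We first encode the formula in a problem over one angle and one ball. We then remove the rapidly oscillating coefficients, make the matrices banded, and replace the angle by the second constraint.

Put $s=\lceil\sqrt{v\log_2S}\,\rceil$, $k=\lceil v/s\rceil$ and $D=32S\,2^s$. Divide the Boolean variables into groups $1,\dots,k$ of size $s$, adding dummy variables if necessary. Number the assignments of a group by $a=0,\dots,2^s-1$. For $l=1,\dots,D$ let
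$$r_l=8D+l,\qquad\kappa_l=\tfrac12(r_l+r_l^{-1}),\qquad\nu_l=\tfrac12(r_l-r_l^{-1}),$$
so that $\kappa_l^2-\nu_l^2=1$. Put $\Pi(\theta)=\prod_l(\kappa_l+\cos\theta)$.

Let $\mathcal R$ be the set of quotients by $\Pi$ of trigonometric polynomials of degree at most $D$ with rational coefficients. By partial fractions, each $\gamma\in\mathcal R$ has the form
$$\gamma(\theta)=c_0+\sum_{l=1}^D\frac{c_l+c_l'\sin\theta}{\kappa_l+\cos\theta} \tag{6.1}$$
with rational coefficients. Define
$$\Theta(\theta)=D\theta-2\sum_l\arg(r_l+e^{i\theta}).$$

**Lemma 6.2.**

i) *The functions $\cos\Theta$ and $\sin\Theta$ belong to $\mathcal R$. On every closed interval of length $8/D$, $\Theta$ takes all values modulo $2\pi$.*

ii) *For each literal $X$ there is a nonnegative $\gamma_X\in\mathcal R$ such that $\gamma_X+\gamma_{\neg X}\ge1$. Moreover, $\gamma_X(\theta)\le1/(32S^2)$ whenever $\theta$ is within $4/D$ of $2\pi a/2^s$ for an assignment $a$ of its group that satisfies $X$.*

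*All these functions can be computed in time $D^{O(1)}$.*

*Proof.* We have
$$e^{i\Theta}=\prod_l\frac{r_l^2e^{i\theta}+2r_l+e^{-i\theta}}{2r_l(\kappa_l+\cos\theta)},\qquad|\Theta(\theta)-D\theta|\le\tfrac12 .$$
The image of an interval of length $8/D$ thus contains an interval of length $7>2\pi$. This proves i).

For ii), use the Fejér kernel $\mathcal K(\theta)=|2^{-s}\sum_{j=0}^{2^s-1}e^{ij\theta}|^2$. Its translates by $2\pi a/2^s$ sum to 1, and $\mathcal K(\theta)\ge1-4^s\theta^2/2$. Let $f_X$ be the sum of the translates for the assignments that falsify $X$. Then $f_X+f_{\neg X}=1$, and $f_X\le1/(128S^2)$ at the stated points.

Round the coefficients of $f_X$ to dyadic numbers so that $f_X\le\tilde f_X\le f_X+1/(128S^2)$. Put $\gamma_X=\tilde f_X\,\Pi(0)/\Pi$. Since $\kappa_l-1\ge3D$, we have $1\le\Pi(0)/\Pi\le e^{2/3}<2$. ∎

Put $\theta_0=\theta$ and $\theta_{j+1}=\Theta(\theta_j)$. A *model* is a function
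$$F(\theta,z)=Q(z)+\sum_e\gamma_e(\theta_{j_e})\,\ell_e(z)^2, \tag{6.2}$$
where $Q$ is a rational quadratic polynomial, each $\ell_e$ is a rational affine function, and $\gamma_e\in\mathcal R$. The summand $e$ is a *term of level* $j_e$. By Lemma 6.2, a term whose coefficient is a rational multiple of $\cos\theta_j$ or $\sin\theta_j$ has level $j-1$. We also allow such terms for $j=0$, and give them level $-1$.

Each model comes with a rooted tree. Its nodes are the variables and the constant $z_0=1$, which is the root. Each $\ell_e$, and each monomial of $Q$, must involve only nodes on one path from the root.

We say that $F$ *has margins* $(\alpha,\alpha')$ if

- for an unsatisfiable formula, $F(\theta,z)\ge\alpha$ for all $\theta$ and all $\|z\|\le1$;
- for a satisfiable formula, $F(\theta,z)\le-\alpha'$ for some $|\theta|\le1$ and some $\|z\|=1$.

**Lemma 6.3.** *There is a model with margins $(2,3)$, with $S+1$ variables, and with at most $S$ terms, all of levels $1,\dots,k$.*

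*Proof.* For each node $u$ of the formula take a variable $z_u$ and put $y_u=Sz_u$. Add one unused variable, and place all variables on one path. Define the following residuals:

- $y_u-1$ for the output node $u$;
- $y_{u'}-y_u$ and $y_{u''}-y_u$ for an AND gate $u$ with children $u',u''$;
- $y_{u'}+y_{u''}-y_u$ for an OR gate.

Let $F_1$ be the sum of the squared residuals plus $\sum\gamma_X(\theta_j)y_u^2$. The last sum runs over the leaves $u$, where $X$ is the literal at $u$ and $j$ is its group. Put $F=24S\,F_1-4$.

Suppose the formula is unsatisfiable, and fix $\theta$. By Lemma 6.2 there is an assignment under which every false literal has $\gamma_X(\theta_j)\ge\frac12$. Descend from the output, taking one false child at each AND gate and both children at each OR gate. This expresses 1 as a sum of at most $2S$ numbers, each a signed residual or the value $y_u$ at a false leaf. By the Cauchy–Schwarz inequality, $F_1\ge1/(4S)$. Hence $F\ge2$.

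Suppose the formula has a satisfying assignment, with group numbers $a_1,\dots,a_k$. By Lemma 6.2 i), we can choose $\theta_k,\theta_{k-1},\dots,\theta_0$ in turn so that, modulo $2\pi$, each $\theta_j$ with $j\ge1$ is within $4/D$ of $2\pi a_j/2^s$, and $|\theta_0|\le4/D$.

Descend from the output, taking both children at each AND gate and one true child at each OR gate. Put $y_u=1$ at the nodes reached and $y_u=0$ elsewhere. All residuals vanish, so $F_1\le1/(32S)$ and $F\le-3$. The unused variable can be chosen to make $\|z\|=1$. ∎

The next lemma removes one level. Its point is that the number of new terms does not contain the factor $D$.

**Lemma 6.4.** *Let a model have margins $(\alpha,\alpha')$, $n_1$ variables, and $t_1$ terms of its highest level $j\ge0$. These terms can be replaced by at most $3t_1+n_1+1$ terms of level $j-1$, using $3Dt_1$ new variables and changing $Q$. The new model has margins $(\alpha,\alpha'-\frac1{k+1})$, and the depth of its tree grows by at most $3D$.*

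*Proof.* For $\kappa=\kappa_l$ and $\nu=\nu_l$ we have
$$-\frac{(u+w\sin\theta)^2}{\kappa+\cos\theta}=\frac{\nu^2w^2-u^2-2uw\sin\theta}{\kappa+\cos\theta}-w^2(\kappa-\cos\theta).$$
Given $c_l,c_l'$ in (6.1), put $\bar c=c_l-\nu^2+c_l'^2/4$ and take the three pairs
$$(u,w)=\Big(-\frac{c_l'}2,\,1\Big),\qquad\Big(0,\,\frac{\bar c+1}{2\nu}\Big),\qquad\Big(\frac{\bar c-1}2,\,0\Big).$$
The three numerators on the right add up to $c_l+c_l'\sin\theta$. Thus every $\gamma\in\mathcal R$ can be written, with rational coefficients, as
$$\gamma(\theta)=\alpha_0+\alpha_1\cos\theta-\sum_{\iota=1}^{3D}\frac{(u_\iota+w_\iota\sin\theta)^2}{\bar\kappa_\iota+\cos\theta},$$
where the list $\bar\kappa_\iota$ contains each $\kappa_l$ three times. Completing squares gives the exact identity
$$\gamma(\theta_j)\ell^2=\min_{p\in R^{3D}}\Big\{(\alpha_0+\alpha_1\cos\theta_j)\ell^2-2\ell\,u^Tp-2\sin\theta_j\;\ell\,w^Tp+\sum_\iota(\bar\kappa_\iota-1)p_\iota^2+(1+\cos\theta_j)\|p\|^2\Big\}. \tag{6.3}$$
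Note that $-2\ell\,w^Tp=\frac12(\ell-w^Tp)^2-\frac12(\ell+w^Tp)^2$. Apart from its last summand, the expression in (6.3) is therefore a quadratic polynomial plus three terms of level $j-1$.

Apply (6.3) to each term of level $j$, with separate variables for each. Attach those variables as a path below the deepest node of $\ell$. Writing $p$ for the vector of all new variables, we obtain
$$F(\theta,z)=\min_p\{F^\circ(\theta,z,p)+(1+\cos\theta_j)\|p\|^2\}.$$

Keeping the last summand would cost $3Dt_1$ further terms. We use the ball to avoid this. For a small $\beta>0$ with $1/\beta$ an integer, define
$$\hat F(\theta,z,\hat p)=F^\circ(\theta,z,\hat p/\beta)+\beta^{-2}(1+\cos\theta_j)(1-\|z\|^2). \tag{6.4}$$
The last summand now contributes only $n_1+1$ terms, each involving a single node.

If $\|z\|^2+\|\hat p\|^2\le1$, then $\beta^{-2}(1-\|z\|^2)\ge\|\hat p/\beta\|^2$. Hence $\hat F(\theta,z,\hat p)\ge F(\theta,z)$, and the first margin is preserved.

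Conversely, let $\|z\|=1$ and let $p$ be the minimizer. Put $\rho=(1-\beta^2\|p\|^2)^{1/2}$. Then $(\rho z,\beta p)$ is a unit vector, and
$$\hat F(\theta,\rho z,\beta p)-F(\theta,z)=F^\circ(\theta,\rho z,p)-F^\circ(\theta,z,p).$$
Let $M\ge1$ bound $\|p\|$ and the Lipschitz constant of $F^\circ(\theta,\cdot,p)$ on the unit ball, uniformly in $\theta$ and $z$. The difference is at most $\beta^2M^3$. Choose $\beta$ so that this is at most $1/(k+1)$. ∎

**Lemma 6.5.** *In time $2^{v/2}\Gamma^{O(1)}$ one can construct symmetric rational matrices $Q_0,Q_1,Q_2$ of order at most $2^{v/2}\Gamma^{O(1)}$ such that*
$$F(\theta,z)=\tilde z^T(Q_0+\cos\theta\,Q_1+\sin\theta\,Q_2)\tilde z,\qquad\tilde z=(1,z),$$
*has margins $(1,1)$. Their bandwidth is $\Gamma^{O(1)}$, and their entries are written with a common denominator in $\Gamma^{O(1)}$ bits.*

*Proof.* Start from Lemma 6.3 and apply Lemma 6.4 for $j=k,k-1,\dots,0$. The result has margins $(2,2)$, only terms of level $-1$, and a tree of depth at most $S+1+3D(k+1)$.

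*Size.* Let $n_i$ be the number of variables before the $i$th application, and $t_i$ the number of terms that it removes. Each level contains at most $S$ original terms, and $n_i\ge S+1$. So
$$n_{i+1}=n_i+3Dt_i,\qquad t_{i+1}\le3t_i+2n_i .$$
Therefore $\max\{t_i,\,n_i/\sqrt D\}$ grows by a factor of at most $5\sqrt D$ in each application. The final number of variables satisfies
$$\bar n\le(S+1)\sqrt D\,(5\sqrt D)^{k+1}\le2^{v/2}\Gamma^{O(1)},$$
because $sk\le v+s$ and $S^k\le\Gamma$.

*Bit length.* Suppose the coefficients of a model, including those in (6.1), are written with a common denominator in $\mathcal L$ bits. The coefficients of $F^\circ$ are polynomials of bounded degree in these coefficients and in fixed rational constants. Those constants have a common denominator and $D^{O(1)}$ bits. Both $\log M$ and $\log(1/\beta)$ can be taken to be $O(\mathcal L+D^{O(1)}+\log\bar n)$.

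One application thus replaces $\mathcal L$ by $O(\mathcal L+D^{O(1)}+\log\bar n)$, with absolute constants. After $k+1$ applications, $\mathcal L\le2^{O(k)}\Gamma^{O(1)}=\Gamma^{O(1)}$. Each term involves $\Gamma^{O(1)}$ variables, so the time bound follows as well.

*Bandwidth.* Number the nodes of the tree in preorder. For each node $a$ and each proper ancestor $u$ of $a$, introduce a copy $z_{u,a}$ of $z_u$. Put $z_{a,a}=z_a$. The descendants of $u$ are numbered consecutively, so $z_{u,a-1}$ is defined whenever $z_{u,a}$ is a copy.

Replace each product $z_uz_a$ by $z_{u,a}z_a$, and add $\Lambda\varrho^2$, where
$$\varrho^2=\sum(z_{u,a}-z_{u,a-1})^2$$
and the sum runs over all copies. If the variables are ordered by their second index, the bandwidth is at most twice the depth plus two.

Each copy differs from its original by at most $\sqrt{\bar n}\,\varrho$. For $\|z\|\le1$, the replacement therefore changes $F$ by at most $M\varrho$, for an integer $M$ of $\Gamma^{O(1)}$ bits. With $\Lambda=M^2$, the first margin loses at most 1.

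Finally, let $p$ be the vector of copies, and use $\hat p=\beta p$ as the new variables. In the satisfiable case take exact copies and the unit vector $(\rho z,\beta p)$, as in Lemma 6.4. A $\beta$ of $\Gamma^{O(1)}$ bits makes the loss in the second margin at most 1. ∎

*Proof of Theorem 6.1.* With the matrices of Lemma 6.5, define
$$\mathcal B(u,u')=u^T(Q_0+Q_1)u+2u^TQ_2u'+u'^T(Q_0-Q_1)u' .$$
For $x=\tan(\theta/2)$ we have $\mathcal B(\tilde z,x\tilde z)=(1+x^2)F(\theta,z)$. Let $M\ge1$ be an integer that is at least three times the norms of $Q_0\pm Q_1$ and $Q_2$, and put $\Lambda=M^2+M$.

Let $y$ be a vector of the same length as $z$, let $x$ be a scalar, and let $\beta>0$ be small. The CDT variable is
$$d=(d_0,z,\hat y),\qquad d_0=\tfrac45\beta x,\qquad\hat y=\beta y .$$
The constraints are
$$\|d\|\le1,\qquad\big\|(20d_0+15,\ 20z-12\hat y,\ 16\hat y)\big\|\le25 .$$
Their slacks, with the second divided by 400, are
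$$\sigma_1=1-\|d\|^2,\qquad\sigma_2=\sigma_1+\tfrac65\beta\,(z^Ty-x).$$
Define the quadratic polynomial
$$\Phi_1(d)=\mathcal B\big((1,z),(x,y)\big)+\Lambda\big[\|y\|^2-x^2+3\beta^{-2}(\sigma_1+\sigma_2)\big]. \tag{6.5}$$

Let $d$ be feasible, and put $\varrho=\|y-xz\|$. Since $\|z\|\le1$ and $|x|\le5/(4\beta)$,
$$\varrho^2\le\|y\|^2-x^2+2|x|\,|z^Ty-x|\le\|y\|^2-x^2+3\beta^{-2}(\sigma_1+\sigma_2).$$
If the formula is unsatisfiable, it follows that
$$\Phi_1(d)\ge1+x^2-M(1+|x|)\varrho-M\varrho^2+\Lambda\varrho^2\ge\tfrac12 .$$
Here we used $M(1+|x|)\varrho\le\frac12(1+x^2)+M^2\varrho^2$.

If the formula is satisfiable, there are $|x^*|\le1$ and $\|z^*\|=1$ with $\mathcal B(\tilde z^*,x^*\tilde z^*)\le-1$. Put
$$z=\rho z^*,\qquad y=\rho x^*z^*,\qquad x=\rho^2x^* .$$
Then $z^Ty=x$. For some $\rho>0$ with $\rho^2\in[1-2\beta^2,1]$ we have $\|d\|=1$, and then both slacks vanish. The bracket in (6.5) equals $x^{*2}\rho^2(1-\rho^2)\le2\beta^2$. Hence $\Phi_1(d)\le-1+O(\Lambda\beta^2)$. A $\beta$ of $\Gamma^{O(1)}$ bits makes this at most $-\frac12$.

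Order the variables as $d_0,z_1,\hat y_1,z_2,\hat y_2,\dots$. Then (6.5) has bandwidth $\Gamma^{O(1)}$. The matrix $A$ is square and nonsingular, and each of its columns is supported in two consecutive rows.

Choose a positive integer $\omega$ of $\Gamma^{O(1)}$ bits for which $\Phi=\omega(\Phi_1-\Phi_1(0))$ has integer $B$ and $g$. Put $\Phi_0=-\omega\Phi_1(0)$. Then $\Phi^*\le\Phi_0-\frac12$ in the satisfiable case, and $\Phi^*\ge\Phi_0+\frac12$ otherwise.

At $d=0$ both squared constraints have slack at least 1. If $d$ satisfies (1.3), convexity shows that $(1-\varepsilon)d$ is feasible. For a sufficiently large $L\le\Gamma^{O(1)}$, every global step therefore has $|\Phi(d)-\Phi^*|\le\frac14$. ∎

**Corollary 6.6.** *Under Hypothesis 2.4, for no constants $\delta>0$ and $C$ does a bounded-error randomized algorithm compute a global step of every $(b,L)$-banded instance in time $O(n^{2-\delta}(bL\log n)^C)$. This remains true for the feasible regions of Theorem 6.1.*

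*Proof.* We may assume $\delta\le1$. Run such an algorithm on the instance of Theorem 6.1, round its output to $O(L+\log n)$ bits, and compare the objective value with $\Phi_0$. This decides satisfiability in time $2^{(1-\delta/2)v}\Gamma^{O(1)}$. By the inequality of arithmetic and geometric means, $\Gamma^{O(1)}\le2^{\delta v/6}S^{O(1)}$. The total time is $2^{(1-\delta/3)v}S^{O(1)}$, contrary to the hypothesis. ∎

## 7. Concluding Remarks

Suppose a method performs $n^{1-\delta}(bL\log n)^{O(1)}$ banded factorizations, works with $(bL\log n)^{O(1)}$ bits, and does a comparable amount of other work. Under Hypothesis 2.4, it must fail to return a global step on some instances. This holds however the multipliers are chosen, and whatever else the method does with the data. In particular, no second stage for the method of [13] can be both cheap in this sense and always global.

The results have three limits.

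1. The lower bound is conditional, although Theorems 5.4 and 6.1 are not.
2. The bandwidth and precision of the hard instances are not constant. For formulas of polynomial size, $n\le2^{v/2+o(v)}$, and our bound on $b$ and $L$ is $2^{O(\sqrt{v\log v})}$. Whether a subquadratic algorithm exists for fixed $b$ and $L=O(\log n)$ is left open.
3. The powers of $b$ and $L$ in Theorem 5.4 are large. Algorithm 4.1 has not been implemented, and we make no claim about its practical speed.
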